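# The Price of Diverse Recommendations When Articles Expire

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommendation to users with arbitrarily correlated tastes when articles keep arriving and expiring. Let $m$ be the number of users that a site sees per article. We show that the minimax $(1-\frac1e)$-regret per user, over all catalog sizes, is $\Theta(1/\log^2 m)$ once the number of slots $k$ exceeds a constant times $\log^2 m$. Reaching a $1-\frac1e-\epsilon$ fraction of the optimum takes $\exp(\Theta(\sqrt{\min\{k,1/\epsilon\}}))$ users per article, whereas polynomially many suffice if articles never expire. The lower bound holds even when all articles have the same known lifetime. It also shows that submodular maximization over sliding windows needs $\exp(\Omega(1/\sqrt\epsilon))$ queries per element.

## 1 Introduction

A news site never finishes learning. Each article appears, is available for a while, and is withdrawn, and the site must find out within that time whether to show it. A guarantee that improves as the total number of users grows says little here, because the number of articles grows at the same pace. The scarce resource is the number of users *per article*.

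(Kohli, Salek, and Stoddard 2013) took this turn-over as a reason to question diversity. To minimize abandonment, the event that a user clicks on nothing, a site should show articles that please different people. They argued that such sets are slow to learn, and that it can be better to learn only which articles are popular. Their evidence concerned one algorithm on a fixed catalog, the ranked bandit algorithm of (Radlinski, Kleinberg, and Joachims 2008). It leaves open whether diversity itself is slow to learn under turn-over.

We show that it is, and determine how slow. The popularity of an article can be measured once. Its value in a diverse set depends on the other articles, so it can change whenever one of them arrives or leaves. A site cannot afford to re-examine the catalog after every change, and must instead build sets that stay good for a while. We show that the unavoidable loss from doing so is governed by the number of time scales available to the site, which is only logarithmic in its traffic.

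### 1.1 Our Contributions

Write $ALG$ for the fraction of users that an algorithm satisfies, and $OPT$ for the fraction satisfied by always showing the best $k$ available articles. Our first contribution is an efficient algorithm with

$$ALG\ \ge\ \Big(1-\frac1e+\Omega\big(\tfrac1k\big)\Big)OPT-O\Big(\frac1{\log^2m}\Big).$$

The constants do not depend on $k$, the catalog size or the horizon, and expiry times need not be announced.

Our second contribution is a matching lower bound. For every algorithm, however much it computes, there is an instance with

$$ALG\ \le\ \Big(1-\frac1e\Big)OPT+O\Big(\frac1k\Big)-\Omega\Big(\frac1{\log^2m}\Big).$$

Thus the usual $1-\frac1e$ guarantee costs $\exp(\Theta(\sqrt k))$ users per article. Without expiry, or without arrivals, it costs $\mathrm{poly}(k)$. The exponential cost persists when noisy clicks are replaced by exact values, which gives our query lower bound for sliding windows.

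## 2 Previous Work

For a fixed catalog, (Radlinski, Kleinberg, and Joachims 2008) and (Streeter and Golovin 2008) approach $(1-\frac1e)OPT$ at a polynomial rate; see (Nikolaou and Terzi 2026) for recent work on general submodular rewards. (Pasteris et al. 2024) fill all slots by independent draws from one distribution and exploit the concavity of the resulting payoff, an idea related to the convex rounding of (Dughmi, Roughgarden, and Yan 2011). Our algorithm combines their sampling scheme with the square-root potential of (Audibert and Bubeck 2009). What is new in our upper bound is the analysis under turn-over.

Expiring arms were studied by (Chakrabarti et al. 2008) and (Jia et al. 2023), with rewards that do not depend on which arms are shown together. (Chen, Xu, and Lu 2018) allow submodular rewards and changing arms, but rely on features.

The work closest to ours is on dynamic submodular maximization with exact value queries. A ratio of $\frac12-\epsilon$ can be maintained cheaply over sliding windows (Epasto et al. 2017) and under arbitrary updates (Lattanzi et al. 2020; Monemizadeh 2020). (Chen and Peng 2022) show that beating $\frac12$ under arbitrary updates takes polynomially many queries per update, while $O(\epsilon^{-2}\log(k/\epsilon))$ queries give $1-\frac1e-\epsilon$ if nothing is deleted. Their hard streams rapidly insert and delete short-lived elements that have hidden long-lived partners. We borrow the idea of hidden partners, but our catalog has no short-lived elements.

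Two other ingredients have precedents. Hiding a good set among look-alikes goes back to (Nemhauser and Wolsey 1978), and (Dekel et al. 2014) use a multi-scale random process in a different bandit lower bound.

## 3 Problem Formalization

Each article is *live* during an interval of rounds. These intervals are fixed in advance and may extend beyond the horizon $1,\dots,T$. We assume that at most $n$ articles are live in any round, that every article lives for at least $mn$ rounds, and that $T\ge mn$. The integers $n$ and $m\ge2$ are known.

The basic example is the *conveyor catalog*. Time is divided into steps of $m$ rounds, and articles $\tau+1,\dots,\tau+n$ are live in step $\tau=0,1,\dots$. One article arrives, and the oldest leaves, every $m$ users.

A user is a binary vector $X$, where $X_i=1$ means that she likes article $i$. In round $t$ the algorithm displays a set $S^t$ of at most $k$ live articles, where $k\ge2$. A user is drawn independently from an unknown distribution $D$ and clicks on the displayed articles that she likes. Let

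$$f(S)=\Pr[X_i=1\text{ for some }i\in S].$$

We define $ALG=\frac1T\sum_t\mathbb E f(S^t)$. The benchmark $OPT$ is the average over $t$ of the largest value of $f$ on a set of at most $k$ articles live in round $t$.

When $D$ is known, the greedy algorithm guarantees the fraction

$$\rho=1-\Big(1-\frac1k\Big)^k\ \ge\ 1-\frac1e+\frac1{4ek}$$

of the optimum (Nemhauser, Wolsey, and Fisher 1978). No constant above $1-\frac1e$ is possible in polynomial time unless P = NP (Feige 1998). All implied constants below are absolute.

## 4 The Online Problem

The *regret per user* is $(1-\frac1e)OPT-ALG$. We ask how quickly it can be driven to zero as $m$ grows.

### 4.1 Independent Bandit Approach

Popularity is cheap to track. On the conveyor catalog, show each new article for $O(k^2\epsilon^{-2}\log(n/\epsilon))$ rounds. At any given time, with probability $1-\epsilon$, the resulting estimates of all tested live articles are within $\epsilon/k$ of their click rates. If the $X_i$ are independent, displaying the $k$ largest estimates gives $ALG\ge OPT-O(\epsilon)$ as soon as $m\ge k^2\epsilon^{-3}\log(n/\epsilon)$.

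Theorem 1 of (Kohli, Salek, and Stoddard 2013) rests on the assertion that the $k$ most popular articles achieve $1-\frac1e$ of the optimum under any correlations. This would contradict our lower bound, and it is incorrect. Split the users into $k+1$ equal groups. Let $k$ articles each please the first two groups, and let $k-1$ more please one remaining group each. The most popular articles satisfy a fraction $2/(k+1)$ of users, while the optimum satisfies everyone. The correlation gap (Agrawal et al. 2010) limits how much correlation can raise the value of a set, but not how much it can lower it.

### 4.2 Shared Bandit Approach

Algorithm 1 lets all slots share one distribution and restarts it at regular intervals. Its parameters are

$$M=\lceil n\sqrt m\rceil,\qquad\delta=m^{-1/5},\qquad\eta=\delta^{1/4}/\sqrt M.$$

It uses $\mathcal B(y,x)=\sum_i(\sqrt{y_i}-\sqrt{x_i})^2/\sqrt{x_i}$, the Bregman divergence of $-2\sum_i\sqrt{x_i}$. We assume $m\ge256$, since Theorem 1 is trivial otherwise.

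**Algorithm 1** Shared Bandit

```
for each epoch of M consecutive rounds do
    U ← articles live at the start of the epoch
    x ← uniform distribution on U
    for each round of the epoch do
        draw I_1, ..., I_k independently from x
        display those that are still live
        if exactly one of the k draws was clicked, say article i, then
            x' ← x with x_i replaced by x_i / (1 − η/√x_i)²
            x ← minimizer of B(y, x') over distributions y ≥ δ/|U|
    end for
end for
```

**Theorem 1.** *Algorithm 1 satisfies $ALG\ge\rho\cdot OPT-O(1/\log^2m)$.*

The *core* of an epoch is the set of articles that are live throughout it. We first show that the algorithm competes with every distribution on the core. We then show that, on average over epochs, some distribution on the core is good.

For a vector $y\ge0$ of total mass at most one, let $F(y)=\mathbb E[1-(1-y\cdot X)^k]$.

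**Lemma 1.** *If $y$ is supported on the core of a complete epoch, the expected payoff in that epoch is at least $M(F(y)-5\delta)$.*

*Proof.* Define $F_t$ like $F$, with $X_i$ set to zero for articles not live in round $t$. This function is concave and increasing, and $F_t(x)$ is the expected payoff of the round. Extend $y$ to a distribution on $U$ and mix in the uniform distribution with weight $\delta$. The result $\tilde y$ has $F_t(\tilde y)\ge F(y)-\delta$.

Let $\hat g_i=1/x_i$ if article $i$ triggers an update, and $\hat g_i=0$ otherwise. A live article triggers an update with probability $kx_i\mathbb E[X_i(1-x\cdot X)^{k-1}]$, so $\mathbb E\hat g=\nabla F_t(x)$.

In an update, $s=\eta/\sqrt{x_i}\le\eta\sqrt{n/\delta}\le\delta\le\frac12$. Hence $\mathcal B(x,x')=\eta s/(1-s)\le2\eta\delta$. The three-point identity and the Pythagorean inequality for Bregman divergences give

$$\eta\langle\hat g,\tilde y-x\rangle=\mathcal B(\tilde y,x)-\mathcal B(\tilde y,x')+\mathcal B(x,x')\le\mathcal B(\tilde y,x)-\mathcal B(\tilde y,x^{\rm new})+2\eta\delta.$$

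Initially $\mathcal B(\tilde y,x)\le2\sqrt n\le2\eta\delta M$. Summing over the epoch and using concavity yields $\mathbb E\sum_t(F_t(\tilde y)-F_t(x))\le4\delta M$. □

The core may miss the optimal set in every epoch, because that set may pair articles about to expire with articles that have just arrived. We will replace its old articles by those of *later* optimal sets, and its young articles by those of *earlier* ones. The two halves are then averaged in opposite directions and need not fit together. The following weights control the mismatch. They are a tapered version of the kernel $1/s$ of the discrete Hilbert transform.

**Lemma 2.** *For every integer $L\ge1$ there is a probability distribution $w$ on $\{1,\dots,2^L-1\}$ such that the operators*

$$(Pg)_j=\tfrac12\sum_sw_s(g_{j+s}+g_{j-s}),\qquad(Qg)_j=\tfrac12\sum_sw_s(g_{j+s}-g_{j-s})$$

*on $\ell^2(\mathbb Z)$ satisfy $\|Qg\|^2\le\kappa(\|g\|^2-\|Pg\|^2)$, where $\kappa=600/L^2$.*

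*Proof.* Let $Z=L(L+1)/2$. To sample from $w$, pick $\ell\in\{0,\dots,L-1\}$ with probability $(L-\ell)/Z$, and then pick uniformly from $\{1,3,\dots,2^{\ell+1}-1\}$. Put $\hat w(\omega)=\sum_sw_se^{\mathrm is\omega}$. By Parseval's identity it suffices to prove

$$(\operatorname{Im}\hat w)^2\le\kappa(1-|\operatorname{Re}\hat w|).$$

The support of $w$ is odd, so by symmetry we may take $0<\omega\le\pi/2$.

Component $\ell$ has transform $e^{\mathrm i2^\ell\omega}\Gamma_\ell$, where $\Gamma_\ell=\sin(2^\ell\omega)/(2^\ell\sin\omega)$. Its real part is $\Gamma_\ell\cos(2^\ell\omega)=\Gamma_{\ell+1}$. Thus $|\Gamma_\ell|$ is nonincreasing from $\Gamma_0=1$. Also $|\Gamma_\ell|\le\pi/(2^{\ell+1}\omega)$.

Let $\ell_0\le L-1$ be the largest index with $2^{\ell_0}\omega\le\pi/2$. Put $\tau=2^{\ell_0}\omega$ and $j=L-\ell_0$. The components $\ell\ge\ell_0$ have total weight at least $j^2/(2Z)$, and their real parts are at most $\cos\tau\le1-\tau^2/3$ in absolute value. Therefore

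$$1-|\operatorname{Re}\hat w|\ge\tau^2j^2/(6Z).$$

The imaginary part of component $\ell_0-i$ is at most $\tau2^{-i}$ in absolute value. Components $\ell_0+i$ with $i\ge1$ exist only if $\tau>\pi/4$, and then their modulus is at most $\pi/(2^{i+1}\tau)\le3\tau2^{-i}$. Hence

$$|\operatorname{Im}\hat w|\le\frac\tau Z\Big(\sum_{i\ge0}(j+i)2^{-i}+3j\Big)\le\frac{7\tau j}Z.$$

The claim follows because $294/Z\le\kappa$. □

Fix $L=\lfloor\frac14\log_2m\rfloor$, so that $2^{L+1}M\le4nm^{3/4}\le mn$. Number the complete epochs $1,\dots,J$, and continue the numbering to all integers. For $1\le j\le J$, let $O_j$ be the best of the sets that are optimal in some round of epoch $j$. For other $j$ let $O_j=\emptyset$.

**Lemma 3.** *There are vectors $y_j\ge0$ of mass at most one, each supported on the core of epoch $j$, such that*

$$\sum_{j=1}^JF(y_j)\ge\rho\sum_{j=1}^Jf(O_j)-51\kappa J-2^{L+1}.$$

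*Proof.* The idea is that averaging produces a gain through concavity, and Lemma 2 lets this gain pay for all first-order errors.

Let $O_j^{\rm old}$ consist of the articles of $O_j$ that are live throughout the $2^L-1$ epochs before $j$. Let $O_j^{\rm young}$ be the rest. Since lifetimes are at least $2^{L+1}M$, the young articles are live throughout the $2^L-1$ epochs after $j$. Put $\alpha_j=|O_j^{\rm old}|/k$ and $\beta=2Q\alpha$, so that $|\beta_j|\le1$. For all $j\in\mathbb Z$ define

$$y_j=\frac{1-\beta_j}k\sum_sw_s\Big(\mathbf 1_{O^{\rm old}_{j+s}}+\mathbf 1_{O^{\rm young}_{j-s}}\Big).$$

This vector is supported on the core of epoch $j$, and its mass is at most $(1-\beta_j)(1+\beta_j)\le1$.

Fix a user $X$. Let $a_j$ indicate that she likes something in $O_j^{\rm old}$. Let $b_j$ indicate that she likes something in $O_j$ but nothing in $O_j^{\rm old}$. Set

$$z=a+b,\qquad d=a-b,\qquad v=Pz,\qquad u=v+Qd.$$

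Then $z_j\in\{0,1\}$, $v_j\in[0,1]$, and $u_j=\sum_sw_s(a_{j+s}+b_{j-s})\in[0,2]$. With $Y_j=(1-\beta_j)u_j$ we have $0\le Y_j\le k\,y_j\cdot X\le k$. So this user contributes at least $\phi(Y_j)$ to $F(y_j)$, where $\phi(Y)=1-(1-Y/k)^k$.

The function $\phi(Y)/Y=\frac1k\sum_{i=0}^{k-1}(1-Y/k)^i$ is convex on $[0,k]$. Its tangent at $1$ gives

$$\phi(Y)\ge\psi(Y):=\rho Y+\gamma Y(1-Y),\qquad\gamma=\Pr[\mathrm{Bin}(k,\tfrac1k)\ge2].$$

Here $\rho\ge\gamma\ge\frac12(1-\frac1k)^{k-1}\ge\frac1{2e}$. We expand the quadratic $\psi$ around $v_j$ and sum over $j\in\mathbb Z$, taking products of sequences entrywise:

$$\sum_j\psi(Y_j)=\rho\sum_jz_j+\gamma W+\langle\psi'(v),Qd\rangle-\langle v\psi'(v),\beta\rangle-\langle\psi'(v),\beta\,Qd\rangle-\gamma\|Qd-\beta u\|^2.\tag{1}$$

In this identity $W=\sum_jv_j(1-v_j)=\|z\|^2-\|Pz\|^2$.

We have $\|d\|,\|\alpha\|\le\sqrt J$. Lemma 2 therefore gives

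$$\|Qd\|\le\sqrt{\kappa J},\qquad\|\beta\|\le2\sqrt{\kappa J},\qquad\|Qv\|=\|PQz\|\le\sqrt{\kappa W}.$$

Using that $Q$ is antisymmetric, we bound the last four terms of (1) in absolute value.

- Since $\psi'(v)=\rho+\gamma-2\gamma v$ and the entries of $Qd$ sum to zero, the first term equals $2\gamma\langle Qv,d\rangle$. It is at most $2\sqrt{\kappa WJ}$.
- For the second, write $v\psi'(v)=(\rho-\gamma)v+2\gamma v(1-v)$. We have $|\langle v,\beta\rangle|=2|\langle Qv,\alpha\rangle|\le2\sqrt{\kappa WJ}$ and $\|v(1-v)\|\le\sqrt W/2$. So this term is also at most $2\sqrt{\kappa WJ}$.
- Since $|\psi'(v_j)|\le2$, the third is at most $4\kappa J$.
- Since $u_j\le2$, the fourth is at most $25\kappa J$.

Finally, $\gamma W-4\sqrt{\kappa WJ}\ge-4\kappa J/\gamma\ge-22\kappa J$. Thus (1) is at least $\rho\sum_jz_j-51\kappa J$.

At most $2^{L+1}$ indices outside $[1,J]$ have $Y_j\ne0$, and each contributes at most one. Remove them and take the expectation over $X$, using $\mathbb Ez_j=f(O_j)$. □

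*Proof of Theorem 1.* We have $M\sum_jf(O_j)\ge T\cdot OPT-M$. Lemmas 1 and 3 give

$$ALG\ge\rho\cdot OPT-51\kappa-5\delta-(2^{L+1}+1)M/T.$$

Here $\kappa=O(1/\log^2m)$, and the last two terms are $O(m^{-1/5})$. □

**Without turn-over.** If articles never expire, we can replace Lemma 3 by the choice $y_j=\frac1k\mathbf 1_{O_{j-1}}$, which has $F(y_j)\ge\rho f(O_{j-1})$. If articles expire but never arrive, we use $O_{j+1}$ instead. In both cases the loss falls to $O(m^{-1/5})$.

**Feedback on the whole set.** (Kohli, Salek, and Stoddard 2013) ask what can be done if the site sees only whether the user clicked at all. The algorithm of (Audibert and Bubeck 2009) has expected regret $O(\sqrt{nM})$ against each fixed arm in an adversarial bandit problem with $n$ arms and $M$ rounds. Let it choose $I_1$, draw $I_2,\dots,I_k$ independently from its current distribution $x$, and pay it the payoff of the set. The mean reward of arm $i$ is $\partial_iF_t(x)/k$ plus a term independent of $i$. By concavity, Lemma 1 holds with $O(km^{-1/4})$ in place of $5\delta$. So Theorem 1 holds under this weaker feedback whenever $m\ge k^5$.

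## 5 Lower Bound Results

We treat two kinds of feedback together. A *probe* is a set of at most $K$ live articles.

- In the *click setting* of section 3, $K=k$ and the probes are the displayed sets.
- In the *oracle setting*, $K\ge k$ is a parameter and a probe $S$ returns the exact value $f(S)$. The run lasts $n$ steps of the conveyor catalog. The algorithm makes at most $mn$ probes in total, at times of its choice. One probe in each step, of size at most $k$, is its displayed set, and $ALG$ and $OPT$ are averages over steps.

**Theorem 2.** *There are constants $c,C>0$ with the following property. For all $k\ge10$ and $m\ge2$ there is a conveyor catalog with $n\le(mk)^C$ such that, for every $T\ge mn$ and every algorithm, some $D$ has $OPT\ge\frac12$ and*

$$ALG\le\Big(1-\frac1e\Big)OPT+\frac Ck-\frac c{\log^2m}.$$

*In the oracle setting the same holds with $n\le(mK)^C$ and with $\log^2(mK)$ in place of $\log^2m$.*

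In our instance the optimal set combines very old articles, very young articles, and a few hidden articles of middle age that fill a gap between them. The hidden articles change too often to be found. An algorithm can accept the gap, or it can average the gap away by using articles of other ages. We design the tastes so that averaging also causes a loss.

**Parameters.** Put $\chi=6/k^2$ in the click setting and $\chi=1$ in the oracle setting, and let $m'=\chi K^2m$. For a small constant $c_0\le\frac1{10}$ and a large constant $L_0$, chosen in that order, set

$$L=\max\{L_0,\lceil4\log_2m'\rceil+1\},\quad R=2^L-1,\quad G=mR^4K^4,\quad g=RG,\quad n=Rg,$$

$$r=\lfloor c_0k/L^2\rfloor,\qquad\theta=r/k,\qquad q=\lfloor(k-r)/2\rfloor.$$

Then $m'\le R^{1/4}$ and $q\ge k/3$.

**Catalog.** Block $j\ge0$ consists of articles $jg+1,\dots,(j+1)g$. Phase $p\ge0$ consists of steps $pg,\dots,(p+1)g-1$. Dropping an incomplete last phase changes $ALG$ and $OPT$ by $O(1/R)$, so we assume that there is none.

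Let $A_p$ be the last $G$ articles of block $p$. For $p\ge-R$, let $B_p$ be the first $G$ articles of block $p+R$. All other articles are *background* articles. Phase $p$ has three properties.

- The only groups with live articles are $A_{p+s}$ and $B_{p-s}$ for $0\le s\le R$.
- Both $A_p$ and $B_p$ are entirely live in all but $2G$ steps of the phase.
- The background articles of blocks $p+1,\dots,p+R-1$ are live throughout. We call them the *pool* of phase $p$. There are at least $n/2$ of them.

**Users.** We choose $D$ at random through the following independent choices. In each group we *plant* a uniformly random subset of size $q$, denoted $A_p^*\subset A_p$ or $B_p^*\subset B_p$. For each $p\ge0$ we draw a list $H_p$ of $r$ independent uniform articles from the pool of phase $p$. For $p<0$ the list is empty.

Given these choices, a user is generated by three independent experiments.

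1. Pick $\ell$ uniformly from $\{0,\dots,L-1\}$. Cut $\mathbb Z$ into intervals of length $3\cdot2^\ell$ with a uniform offset, and give each interval an independent fair bit. Let $\sigma_p$ be the bit of the interval containing $p$.
2. With probability $\frac12$ the user is a *browser* and likes each background article independently with probability $2/k$. Otherwise she likes none of them. Let $\xi_p$ indicate that she likes an article of $H_p$.
3. *Mark* one uniformly random article of each planted set. Mark each unplanted article of each group independently with probability $1/q$.

The user likes an article of $A_p$ exactly when it is marked, $\sigma_p=1$ and $\xi_p=0$. She likes an article of $B_p$ exactly when it is marked, $\sigma_p=0$ and $\xi_p=0$.

The set $A_p^*\cup B_p^*\cup H_p$ has at most $k$ articles and satisfies every user. Hence $OPT\ge1-2/R$.

**Key Results.** Call a set displayed in phase $p$ *blind* if it contains at most one article of each planted set and omits at least $0.9r$ distinct articles of $H_p$. We show that blind sets are poor, and then that almost all displayed sets are blind.

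**Lemma 4.** *If $c_0$ is small enough, every blind set $S$ has $f(S)\le1-\frac1e-\frac\theta{10}+O(\frac1k)$.*

*Proof.* For $s\ge0$ let $a_s=|S\cap A_{p+s}|/q$ and $b_s=|S\cap B_{p-s}|/q$. Write $\bar a(s)$ and $\bar b(s)$ for their sums over $0,\dots,s$, and put $\Phi=\bar a+\bar b$. Define $\mu$ by $\Phi(R)=2+2\mu$. Since $\Phi(R)\le k/q\le3$, we have $-1\le\mu\le\frac12$. Let

$$Y=\sum_{s=0}^R\big(a_s\sigma_{p+s}+b_s(1-\sigma_{p-s})\big)\in[0,3].$$

Its mean is $1+\mu$. Let $V$ be its variance, let $Y_0$ be its term with $s=0$, and let $\Delta=\Phi(R)-\Phi(0)$. Thus $Y-Y_0\le\Delta$.

We first show that using groups other than $A_p$ and $B_p$ creates variance:

$$V\ge\Delta^2/(24L^2).\tag{2}$$

Condition on $\ell$ and put $h=2^\ell$. The interval containing $p$ is $[p-i,\,p+3h-1-i]$, with $i$ uniform on $\{0,\dots,3h-1\}$. The coefficient of its bit in $Y$ is $\bar a(3h-1-i)-\bar b(i)$.

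If $i<h$, this coefficient is at least $\bar a(2h-1)-\bar b(h-1)$. If $i\ge2h$, its negative is at least $\bar b(2h-1)-\bar a(h-1)$. Each case has probability $\frac13$, and the two bounds add up to $\Phi(2h-1)-\Phi(h-1)\ge0$. So the mean square of the coefficient is at least $\frac16(\Phi(2h-1)-\Phi(h-1))^2$. Given the intervals, the bits are independent with variance $\frac14$. Therefore

$$V\ge\frac1{24L}\sum_{\ell=0}^{L-1}\big(\Phi(2^{\ell+1}-1)-\Phi(2^\ell-1)\big)^2.$$

The $L$ differences sum to $\Delta$, and Cauchy–Schwarz gives (2).

Next we bound the probability of abandonment. Since $S$ is blind, its articles in the groups are marked independently with probability $1/q$. Given $\sigma$ and the background likes, the user therefore likes none of them with probability at least $(1-\frac1q)^{qY}=e^{-Y}-O(\frac1k)$. If $\xi_p=1$, we may replace $Y$ by $Y-Y_0$.

The set $S$ has at most $k-q\Phi(R)\le k(\theta(1+\mu)-\mu)+2$ background articles. A browser likes none of them with probability at least $\nu-O(\frac1k)$, where $\nu=e^{2\mu-2\theta(1+\mu)}$. Independently, with probability at least $\lambda=1-e^{-1.8\theta}$, she likes an omitted article of $H_p$, and then $\xi_p=1$. Hence

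$$1-f(S)\ge\frac{1+\nu}2\,\mathbb Ee^{-Y}+\frac{\nu\lambda}2\,\mathbb E\big[e^{-(Y-Y_0)}-e^{-Y}\big]-O\Big(\frac1k\Big).\tag{3}$$

Strong convexity on $[0,3]$ gives $\mathbb Ee^{-Y}\ge e^{-1-\mu}+e^{-3}V/2$. Also $\nu\ge e^{2\mu}(1-2\theta(1+\mu))$. So the first term of (3) is at least

$$\frac{\cosh\mu}e-\theta(1+\mu)e^{\mu-1}+\frac V{4e^3}\ \ge\ \frac{1-\theta}e+\frac{\mu^2+V}{100}-O(\theta|\mu|).$$

In the second term, $\nu\lambda/2=0.9\theta(1+O(|\mu|+\theta))$. The expectation lies in $[0,1]$ and is at least

$$1-\Delta-\frac1e-\mathbb E|Y-1|\ \ge\ 1-\frac1e-\Delta-|\mu|-\sqrt V.$$

Now $0.9(1-\frac1e)-\frac1e>\frac15$, and (2) gives $\Delta\le5L\sqrt V$. We obtain

$$1-f(S)\ge\frac1e+\frac\theta5+\frac{\mu^2+V}{100}-O\Big(\theta^2+\theta|\mu|+\theta L\sqrt V+\frac1k\Big).$$

Minimizing over $\mu$ and $V$ leaves $\frac1e+\frac\theta5-O(\theta^2L^2+\frac1k)$. The lemma follows because $\theta L^2\le c_0$. □

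**Lemma 5.** *For every algorithm, the set displayed at a uniformly random time is blind with probability $1-O(R^{-1/4})$, where the probability includes the choice of $D$.*

*Proof.* We compare the true instance with instances from which one hidden object has been removed.

*Planted sets.* Fix a group, and consider the null instance in which all its articles are marked independently. The feedback to a probe has the same law in both instances unless the probe contains two articles of the group's planted set. So the probability that such a probe is ever made is the same in both.

In the null instance the run is independent of the planted set. At most $2mn$ probes meet the group, and each contains at most $K^2/2$ pairs. The probability is thus at most $mnK^2(q/G)^2\le R^{-2}$. A union bound over the $2R+2$ groups of the current phase gives $O(1/R)$.

*Hidden lists.* There is nothing to prove if $r=0$. Otherwise fix a phase $p$ and one entry $h$ of $H_p$. Say that $h$ *collides* if it equals another entry of any list. An article lies in at most $R$ pools, so this has probability at most $2Rk/n\le1/R$.

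Define a null instance by replacing this entry with an extra background article $h^\circ$ that is never live. The null run is independent of $h$. For a probe $S$, let $N_p(S)=|S\cap(A_p\cup B_p)|$. If $h$ does not collide, we claim that the two laws of the feedback to $S$ have total variation distance at most

$$\chi\cdot\mathbf 1[h\in S]\cdot N_p(S).\tag{4}$$

If $h\notin S$, exchanging the roles of $h$ and $h^\circ$ shows that the laws agree. They also agree if $N_p(S)=0$. This proves (4) in the oracle setting.

In the click setting, use the same three experiments in both instances. The clicks can differ only if the user likes $h$ or $h^\circ$ and some article of $S\cap(A_p\cup B_p)$ is marked. These events are independent, with probabilities at most $2/k$ and $3N_p(S)/k$. This proves (4) there too.

Let $Z_p$ be the sum of $N_p(S)$ over all probes of the true run. The groups are disjoint, so the average of $Z_p$ over phases is at most $Kmg$. Put $\Lambda=Kmg\sqrt R$. By Markov's inequality, the average of $\Pr[Z_p>\Lambda]$ over phases is at most $R^{-1/2}$.

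In both instances, stop the algorithm just before the running sum of $N_p(S)$ would exceed $\Lambda$. Couple the stopped runs probe by probe. Given the null run, each of its probes contains $h$ with probability at most $2K/n$. Summing (4) along the null run, the probability that the runs diverge without a collision is at most

$$2\chi K\Lambda/n=2m'/\sqrt R\le2R^{-1/4}.$$

A given displayed set of the null run contains $h$ with probability at most $2k/n\le1/R$. So, at any fixed time in phase $p$ of the true run,

$$\Pr[h\text{ is displayed or collides}]\le\Pr[Z_p>\Lambda]+2R^{-1/4}+2/R.$$

The average of this bound over time is $O(R^{-1/4})$, and it holds for each of the $r$ entries. By Markov's inequality, more than $r/10$ entries are displayed or collide with probability $O(R^{-1/4})$. □

*Proof of Theorem 2.* By Lemmas 4 and 5, and since $\theta\ge c_0/L^2-1/k$, some choice of $D$ has

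$$ALG\le1-\frac1e-\frac{c_0}{10L^2}+O\Big(\frac1k+R^{-1/4}\Big).$$

Every choice has $OPT\ge1-O(1/R)$. For large $L_0$, the terms involving $R=2^L-1$ total at most $c_0/(20L^2)$. Finally, $L=O(\log m')$ and $n=mR^6K^4$, where $m'=6m$ in the click setting and $m'=mK^2$ in the oracle setting. □

Together, the two theorems determine the traffic that diversity requires. Let $m^*(k,\epsilon)$ be the least $m\ge2$ at which some algorithm guarantees $ALG\ge(1-\frac1e-\epsilon)OPT$ for all $n$ and all instances with $OPT\ge\frac12$.

**Corollary 1.** *For $k\ge10$ and $0\le\epsilon\le\frac12$,*

$$m^*(k,\epsilon)=\exp\Big(\Theta\big(\sqrt{\min\{k,1/\epsilon\}}\big)\Big).$$

*Proof.* By Theorem 1, the guarantee holds once the $O(1/\log^2m)$ loss is at most $\frac12(\epsilon+\frac1{4ek})$. By Theorem 2, it requires $c/\log^2m\le\epsilon+C/k$. □

**Corollary 2.** *For small $\epsilon>0$ and $k=\lceil1/\epsilon\rceil$, there is a window length $n=\exp(O(1/\sqrt\epsilon))$ with the following property. Suppose that a randomized algorithm maintains, in expectation, a $(1-\frac1e-\epsilon)$-approximate set of at most $k$ elements for every monotone submodular function over a sliding window of length $n$. Then it needs $\exp(\Omega(1/\sqrt\epsilon))$ amortized value queries per element in the worst case, even if it may query any subset of the window.*

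*Proof.* Following (Chen and Peng 2022), use the capped function $f'(S)=\min\{1,f(S)+\epsilon|S|/k\}$. It is monotone and submodular, and it lies between $f$ and $f+\epsilon$ on feasible sets. A query of size above $K=\lceil k/\epsilon\rceil$ returns $1$, and any other query can be answered by one probe.

Take $n$ from the oracle case of Theorem 2. An algorithm that makes at most $(m-1)n$ queries on the first $2n$ elements fits the oracle setting, so $c/\log^2(mK)\le2\epsilon+C/k$. This fails for $m=\lfloor\exp(c'/\sqrt\epsilon)\rfloor$ when the constant $c'$ and $\epsilon$ are small enough. □

In particular, no sliding-window algorithm reaches $1-\frac1e-\epsilon$ with $\mathrm{poly}(k,1/\epsilon,\log n)$ queries per element, although this is possible for insertion-only streams.

## 6 Conclusion

We have determined the regret of diverse recommendation under turn-over up to constant factors, for $k$ above a constant times $\log^2m$. Halving that regret requires raising the traffic per article to a constant power. This supports the view of (Kohli, Salek, and Stoddard 2013) that diversity can be too slow to learn on a changing catalog, and shows that the difficulty is not specific to ranked bandits.

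Our bounds are worst-case, and we have not optimized their constants. They do not settle the rate for a fixed small number of slots. It also remains open whether $\exp(O(1/\sqrt\epsilon))\cdot\mathrm{poly}(k)$ users per article suffice for general submodular utilities.

## References

Agrawal, S.; Ding, Y.; Saberi, A.; and Ye, Y. 2010. Correlation robust stochastic optimization. In *SODA*.

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Chakrabarti, D.; Kumar, R.; Radlinski, F.; and Upfal, E. 2008. Mortal multi-armed bandits. In *NIPS*.

Chen, L.; Xu, J.; and Lu, Z. 2018. Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. In *NeurIPS*.

Chen, X., and Peng, B. 2022. On the complexity of dynamic submodular maximization. In *STOC*.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

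Dughmi, S.; Roughgarden, T.; and Yan, Q. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*.

Epasto, A.; Lattanzi, S.; Vassilvitskii, S.; and Zadimoghaddam, M. 2017. Submodular optimization over sliding windows. In *WWW*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Jia, S.; Li, A.; Ravi, R.; Oli, N.; Duff, P.; and Anderson, I. 2023. Short-lived high-volume multi-A(rmed)/B(andits) testing. arXiv:2312.15356.

Kohli, P.; Salek, M.; and Stoddard, G. 2013. A fast bandit algorithm for recommendations to users with heterogeneous tastes. In *AAAI*.

Lattanzi, S.; Mitrović, S.; Norouzi-Fard, A.; Tarnawski, J.; and Zadimoghaddam, M. 2020. Fully dynamic algorithm for constrained submodular optimization. In *NeurIPS*.

Monemizadeh, M. 2020. Dynamic submodular maximization. In *NeurIPS*.

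Nemhauser, G., and Wolsey, L. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3):177–188.

Nemhauser, G.; Wolsey, L.; and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14(1):265–294.

Nikolaou, I., and Terzi, E. 2026. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

Pasteris, S.; Rumi, A.; Vitale, F.; and Cesa-Bianchi, N. 2024. Sum-max submodular bandits. In *AISTATS*.

Radlinski, F.; Kleinberg, R.; and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. In *ICML*.

Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.
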